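# Bounded Iterates above the Critical Level of the Fischer-Burmeister Reformulation on a Compact Box

Claude

*Autonomous unpublished manuscript*

**Abstract**—Andreani and Martínez proved that the Facchinei-Fischer-Kanzow merit function of a variational inequality on a compact box has bounded level sets below a sharp critical value. We extend their theorem to a statement valid at every level, in which the same constant bounds a perturbation of the step instead of the residual. As a consequence, for every $C^1$ mapping and every starting point, gradient, Levenberg-Marquardt and semismooth Newton iterates are bounded under standard step-length and descent safeguards. If the mapping is also monotone or tame (for instance, analytic or semialgebraic), every sequence satisfying a strong descent condition is bounded. An application to the nonlinear complementarity problem is given.

**Keywords**—Complementarity, Reformulation, Bounded iterates, Global convergence.

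## 1. MAIN RESULTS

Let $F:\mathbb R^n\to\mathbb R^n$ be continuously differentiable and let $\Omega=\{x\in\mathbb R^n\mid \ell\le x\le r\}$, where $-\infty<\ell_i<r_i<\infty$ for all $i$. A solution of the Box-Constrained Variational Inequality Problem (BVIP) is a point $x\in\Omega$ with

$$\langle F(x),x'-x\rangle\ge0,\qquad\text{for all }x'\in\Omega. \tag{1}$$

Replacing $\Omega$ by the nonnegative orthant gives the Nonlinear Complementarity Problem (NCP).

Write $a=x-\ell$, $b=r-x$ and $w=r-\ell=a+b$. Facchinei, Fischer and Kanzow [1] attach multipliers $u,v$ to the bounds and minimize, over $z=(x,u,v)\in\mathbb R^{3n}$,

$$f(z)=\|\Phi(z)\|^2,\qquad \Phi(z)=\Big(F(x)-u+v,\ \big(\varphi(u_i,a_i)\big)_{i=1}^n,\ \big(\varphi(v_i,b_i)\big)_{i=1}^n\Big). \tag{2}$$

The norm is Euclidean, and $\varphi(\xi,\zeta)=\sqrt{\xi^2+\zeta^2}-\xi-\zeta$ is the Fischer-Burmeister function. The solutions of the BVIP are the $x$-components of the zeros of $f$. Moreover, a stationary point of $f$ at which $F'(x)$ is a $P_0$-matrix is a zero of $f$ [1].

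A minimization method can exploit this property only if its iterates have a limit point. Put

$$S_\alpha=\{z\mid f(z)\le\alpha^2\},\qquad \beta=\min_i \frac{w_i}{\sqrt2}.$$

Andreani and Martínez [2, Theorem 1] proved that $S_\alpha$ is bounded for $0\le\alpha<\beta$, and showed that $S_\beta$ can be unbounded. Qi [3] later gave conditions for bounded level sets of such reformulations under general constraints. Other merit functions with bounded level sets were designed in [4–6]. For the function (2) itself, the example in [2] shows that bounded level sets cannot cover all starting points. We therefore bound the iterates directly. For other objective functions, bounded gradient trajectories have been used in place of coercivity by Josz and Li [7].

Let $\varphi_1,\varphi_2$ be the partial derivatives of $\varphi$. At the origin, they stand for any numbers with $(\varphi_1+1)^2+(\varphi_2+1)^2\le1$. Let $\mathcal V(z)$ be the set of Jacobians of $\Phi$ obtained from the chain rule with this convention; it contains Clarke's generalized Jacobian. The function $f$ is $C^1$, and $\nabla f(z)=2V^T\Phi(z)$ for every $V\in\mathcal V(z)$. With $e_i$ the $i$th unit vector of $\mathbb R^n$, define

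$$t_i(z)=\frac{u_i+v_i}{2},\qquad e^i=(0,e_i,e_i)\in\mathbb R^{3n}.$$

For a sequence $\{z^k\}$ we write $s^k=z^{k+1}-z^k$.

**THEOREM 1.** *Let $\alpha\ge0$ and $\Gamma\ge0$ be arbitrary, and let $0\le\eta<\beta$. There are constants $T$ and $C$ such that, whenever $z\in S_\alpha$ and $s\in\mathbb R^{3n}$ satisfy*

$$\mu s=-V^T\big(\Phi(z)+y\big)\quad\text{for some }V\in\mathcal V(z),\ \mu\ge0,\ \|y\|\le\eta, \tag{3}$$

*the following statements hold for $i=1,\dots,n$.*

*(a) If $t_i(z)\ge T$, then $\mu>0$ and $t_i(z+s)<t_i(z)$.*

*(b) If $z+s\in S_\alpha$ and $\|Vs\|\le\Gamma$, then $t_i(z+s)\le\max\{t_i(z),C\}$.*

*Consequently, a sequence in $S_\alpha$ is bounded if all but finitely many of its steps satisfy (3) with $\|Vs\|\le\Gamma$.*

Theorem 1 of [2] is the case $\mu=0$, $y=-\Phi(z)$. Indeed, if $\alpha<\beta$, this choice satisfies (3) with $\eta=\alpha$ at every $z\in S_\alpha$. Then (a) gives $t_i<T$ on $S_\alpha$, which is bounded by (4) below.

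PROOF. We start as in [2]. Since $\varphi(\xi,\zeta)\ge-\min\{\xi,\zeta\}$, the numbers $u_i,v_i,a_i,b_i$ are at least $-\alpha$ on $S_\alpha$. Hence $x$ lies in a compact box, on which $F$ and $F'$ are bounded. So there is $R$ such that

$$\|x\|\le R,\quad\|u-v\|\le R,\quad\|V\|\le R,\quad t_i(z)\ge-\alpha, \tag{4}$$

for all $z\in S_\alpha$ and $V\in\mathcal V(z)$. In particular, a subset of $S_\alpha$ is bounded if every $t_i$ is bounded above on it. Thus the last assertion follows from (b).

Fix $i$ and let $t=t_i(z)$ be large. Put $\rho=\sqrt{u_i^2+a_i^2}$. From $u_i=t+O(1)$ and $\rho-u_i=a_i^2/(\rho+u_i)$ we get, uniformly on $S_\alpha$,

$$\begin{aligned}
\varphi(u_i,a_i)&=-a_i+\frac{a_i^2}{2t}+O(t^{-2}),\\
\varphi_1(u_i,a_i)&=-\frac{a_i^2}{2t^2}+O(t^{-3}),\qquad
\varphi_2(u_i,a_i)=-1+O(t^{-1}).
\end{aligned}\tag{5}$$

The same expansions hold for $(v_i,b_i)$. The vector $Ve^i$ has the entries $\varphi_1(u_i,a_i)$ and $\varphi_1(v_i,b_i)$ in positions $n+i$ and $2n+i$, and zeros elsewhere. Hence

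$$\begin{aligned}
2t^2\langle Ve^i,\Phi(z)+y\rangle&=a_i^2(a_i-y_{n+i})+b_i^2(b_i-y_{2n+i})+O(t^{-1})\\
&\ge a_i^3+b_i^3-\eta\sqrt{a_i^4+b_i^4}+O(t^{-1}).
\end{aligned}\tag{6}$$

Now use the identities

$$a_i^3+b_i^3=w_i(a_i^2-a_ib_i+b_i^2),\qquad 2(a_i^2-a_ib_i+b_i^2)^2=a_i^4+b_i^4+(a_i-b_i)^4.$$

Together with $a_i^4+b_i^4\ge w_i^4/8\ge\beta^4/2$, they give, whatever the signs of $a_i$ and $b_i$,

$$a_i^3+b_i^3\ge\beta\sqrt{a_i^4+b_i^4},\qquad \sqrt{a_i^4+b_i^4}\ge\frac{\beta^2}{\sqrt2}. \tag{7}$$

By (6) and (7), there is $T>0$ such that

$$\langle Ve^i,\Phi(z)+y\rangle\ge\frac{(\beta-\eta)\beta^2}{4t_i(z)^2},\qquad\text{if } z\in S_\alpha,\ t_i(z)\ge T,\ \|y\|\le\eta. \tag{8}$$

For $t_i(z)\ge T$, the inner product of (3) with $e^i$ now yields $2\mu\,t_i(s)<0$. This proves (a).

In proving (b) we may assume, by (a), that $t_i(z)<T$. By (4), the numbers $u_i,v_i,a_i,b_i$ then lie in a fixed compact interval. One of $a_i,b_i$ is at least $w_i/2$, and the two cases are symmetric, so suppose that $a_i\ge w_i/2$. The function $\varphi_1$ is continuous and negative where its second argument is positive. Therefore $|\varphi_1(u_i,a_i)|\ge\delta$, with $\delta>0$ independent of $z$ and $i$.

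Write $s=(\Delta x,\Delta u,\Delta v)$. By (4), $|\Delta x_i|\le2R$ and $|\Delta u_i-\Delta v_i|\le2R$. Entry $n+i$ of $Vs$ is

$$\varphi_1(u_i,a_i)\Delta u_i+\varphi_2(u_i,a_i)\Delta x_i,$$

and $|\varphi_2|\le2$. Hence $|\Delta u_i|\le(\Gamma+4R)/\delta$, and (b) holds with $C=T+R+(\Gamma+4R)/\delta$. ∎

Theorem 1 applies to the usual methods for (2) with no assumption on $F$ beyond continuous differentiability.

**COROLLARY.** *Let $z^0\in\mathbb R^{3n}$ be arbitrary, let $V_k\in\mathcal V(z^k)$, and fix $\bar\gamma>0$, $\sigma>0$ and $\nu>2$. The sequence $\{z^k\}$ is bounded if one of the following conditions holds for all $k$.*

*(i) Gradient steps: $s^k=-\gamma_k\nabla f(z^k)$ with $0<\gamma_k\le\bar\gamma$, and $f(z^k)\le f(z^0)$.*

*(ii) Levenberg-Marquardt steps: $(V_k^TV_k+\mu_kI)s^k=-V_k^T\Phi(z^k)$ with any $\mu_k\ge0$, and*

$$f(z^k)-f(z^{k+1})\ge\sigma\big(f(z^k)-\|\Phi(z^k)+V_ks^k\|^2\big).$$

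*(iii) Safeguarded Newton steps: $s^k=\gamma_kd^k$ with $0<\gamma_k\le\bar\gamma$, and $f(z^k)\le f(z^0)$, where either $d^k=-\nabla f(z^k)$, or*

$$V_kd^k=-\Phi(z^k)\quad\text{and}\quad\langle\nabla f(z^k),d^k\rangle\le-\sigma\|d^k\|^\nu.$$

Case (i) allows nonmonotone line searches. Case (ii) includes the accepted steps of a Gauss-Newton trust-region method whose Euclidean subproblems are solved exactly. Case (iii) is the semismooth Newton scheme of De Luca, Facchinei and Kanzow [8], applied to (2).

PROOF. Take $\alpha=\sqrt{f(z^0)}$. In case (i), (3) holds with $\mu=1/(2\gamma_k)$ and $y=0$, and $\|V_ks^k\|\le2\bar\gamma R^2\alpha$. So Theorem 1 applies.

In case (ii), the linear system gives

$$f(z^k)-\|\Phi(z^k)+V_ks^k\|^2=\|V_ks^k\|^2+2\mu_k\|s^k\|^2.$$

Hence $z^k\in S_\alpha$ and $\sum_k\|V_ks^k\|^2\le f(z^0)/\sigma$. The system is the equation in (3) with $y=V_ks^k\to0$. So Theorem 1 applies with $\eta=\Gamma=\beta/2$.

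In case (iii), Theorem 1(b) covers the gradient steps. A Newton direction satisfies $\langle\nabla f(z^k),d^k\rangle=-2f(z^k)$, so $\|d^k\|\le(2\alpha^2/\sigma)^{1/\nu}$. Add equations $n+i$ and $2n+i$ of $V_kd^k=-\Phi(z^k)$. By (5), for large $t=t_i(z^k)$ the left side is $O(t^{-1})$ and the right side is $w_i+O(t^{-1})$, which is impossible. Newton steps therefore start in a fixed bounded set and have bounded length. After enlarging $C$, every step satisfies $t_i(z^{k+1})\le\max\{t_i(z^k),C\}$. ∎

We next drop all assumptions on how the step is computed. We require only strong descent, as in Absil, Mahony and Andrews [9]: for some $\sigma>0$ and all $k$,

$$f(z^{k+1})<f(z^k),\qquad f(z^k)-f(z^{k+1})\ge\sigma\|\nabla f(z^k)\|\,\|s^k\|. \tag{9}$$

Any line-search method that enforces Armijo's inequality and a uniform angle condition satisfies (9) until it stops. Examples are variable-metric methods whose positive definite matrices have bounded condition numbers. For analytic objectives, it is shown in [9] that such a sequence either converges or tends to infinity. Our task is to exclude escape to infinity for (2).

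Call $F$ *tame* if its restriction to each compact box is definable in an o-minimal structure on the real field [10]. Semialgebraic mappings and real analytic mappings on $\mathbb R^n$ are tame. Besides the closure of definability under derivatives and infima, we use two facts from [10].

- *Definable choice:* a definable family of nonempty sets has a definable selection.
- *Monotonicity:* a definable real function on $(0,h_0)$ is $C^1$, monotone and of constant sign on some interval $(0,\bar h]$.

**THEOREM 2.** *Let $\{z^k\}$ satisfy (9), with $z^0$ arbitrary.*

*(a) If $F$ is tame, then $\sum_k\|s^k\|<\infty$, so $\{z^k\}$ converges.*

*(b) If $F$ is monotone on $\mathbb R^n$, then $\{z^k\}$ is bounded.*

PROOF. Put $\alpha=\sqrt{f(z^0)}$, $c=\lim f(z^k)$, $h_k=f(z^k)-c>0$ and $g_k=\|\nabla f(z^k)\|$. Suppose that $\chi$ is positive and nonincreasing on $(0,h_{k_0}]$, and that $\chi(h_k)g_k\ge1$ for $k\ge k_0$. Then (9) gives $\sigma\|s^k\|\le\chi(h_k)(h_k-h_{k+1})$, and so

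$$\sigma\sum_{j=k_0}^{k-1}\|s^j\|\le\int_{h_k}^{h_{k_0}}\chi(h)\,dh. \tag{10}$$

We also record (8) for $\eta=0$:

$$\langle\nabla f(z),e^i\rangle\ge\frac{\beta^3}{2t_i(z)^2},\qquad\text{if }z\in S_\alpha,\ t_i(z)\ge T. \tag{11}$$

(a) We follow a curve on which the gradient is almost minimal, as in Kurdyka's proof of the gradient inequality on bounded sets [11]. Here the curve may be unbounded, and (11) disposes of its unbounded part.

For $0<h<h_0$, the set $\{f=c+h\}$ is nonempty by continuity, and it lies in $S_\alpha$. By (4) and tameness, the function

$$m(h)=\inf\{\|\nabla f(z)\|\mid f(z)=c+h\}$$

is definable. Choose a definable curve $z(h)$ with $f(z(h))=c+h$ and $\|\nabla f(z(h))\|\le m(h)+h$. On some interval $(0,\bar h]$, the function $m$ and the coordinates $x_j$, $u_j-v_j$, $t_j$ of $z(h)$ are $C^1$ and monotone, and $m(h)-h$ has constant sign.

Let $\mathcal I$ be the set of indices for which $t_i(z(h))\to\infty$ as $h\downarrow0$, and put

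$$\bar z(h)=z(h)-\sum_{i\in\mathcal I}t_i(z(h))\,e^i.$$

By (4), the coordinates $x_j$, $u_j-v_j$, $t_j$ of $\bar z(h)$ are bounded and monotone. Hence $\int_0^{\bar h}\|\bar z'(h)\|\,dh<\infty$.

For $i\in\mathcal I$ we have $\frac{d}{dh}t_i(z(h))\le0$. After reducing $\bar h$, (11) also gives $\langle\nabla f(z(h)),e^i\rangle>0$. Differentiating $f(z(h))=c+h$, we obtain

$$1=\langle\nabla f(z(h)),z'(h)\rangle\le\langle\nabla f(z(h)),\bar z'(h)\rangle\le\big(m(h)+h\big)\|\bar z'(h)\|.$$

So $1/(m(h)+h)$ is integrable on $(0,\bar h]$, which excludes $m(h)\le h$ there. Thus $m(h)>h$, and $1/m(h)\le2/(m(h)+h)$ is integrable. Since $m$ is monotone, $\chi(h)=\max\{1/m(h),1/m(\bar h)\}$ is nonincreasing and integrable. It satisfies $\chi(h_k)g_k\ge1$ for large $k$, so (10) proves (a).

(b) If $c=0$, the sequence eventually stays in the bounded set $S_{\beta/2}$. Assume $c>0$. We claim that, for some $\kappa>0$ and all large $k$,

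$$g_k\ge\kappa\left(h_k+\frac1{1+\|z^k\|}\right)^{3/2}. \tag{12}$$

If not, there is a subsequence on which $g_k/\big(h_k+1/(1+\|z^k\|)\big)^{3/2}\to0$, and in particular $g_k\to0$. We may assume that, on this subsequence, $t_i\to\infty$ for $i$ in a set $\mathcal I$ and the other $t_j$ are bounded. We work along it and omit the index $k$.

Put $\Lambda=F(x)-u+v$. Let $p_i,q_i$ be the values of $\varphi\varphi_1$ and $\varphi\varphi_2$ at $(u_i,a_i)$, and let $\tilde p_i,\tilde q_i$ be their values at $(v_i,b_i)$. Then

$$\tfrac12\nabla f=\big(F'(x)^T\Lambda+q-\tilde q,\ \ p-\Lambda,\ \ \tilde p+\Lambda\big). \tag{13}$$

For $i\in\mathcal I$, (11) gives $t_i^{-2}=O(g)$. By (5) and (13), it follows that $\Lambda_i=p_i+O(g)=O(g)$. Define $\varepsilon\ge0$ by

$$\varepsilon^2=\sum_{j\notin\mathcal I}\big[\varphi(u_j,a_j)^2+\varphi(v_j,b_j)^2\big].$$

For $j\notin\mathcal I$, the numbers $p_j,q_j,\tilde p_j,\tilde q_j$ are $O(\varepsilon)$, and $\Lambda_j=p_j+O(g)=-\tilde p_j+O(g)$.

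The next step is a quantitative form of the usual proof that stationary points are solutions (cf. [1]). Let $\bar\Lambda$ be $\Lambda$ with its entries in $\mathcal I$ replaced by zeros, so that $\bar\Lambda=O(\varepsilon+g)$ and $\Lambda-\bar\Lambda=O(g)$. The inner product of $\bar\Lambda$ with the first block of (13) gives

$$\langle F'(x)\bar\Lambda,\bar\Lambda\rangle+\sum_{j\notin\mathcal I}(p_jq_j+\tilde p_j\tilde q_j)=O\big(g(\varepsilon+g)\big).$$

The first term is nonnegative by monotonicity. With $\rho=\sqrt{\xi^2+\zeta^2}$ we have $\varphi(\xi,\zeta)^2=2(\rho-\xi)(\rho-\zeta)$, and hence $\varphi^2\varphi_1\varphi_2=\varphi^4/(2\rho^2)$ away from the origin. For $j\notin\mathcal I$ the arguments of $\varphi$ are bounded, so the sum is at least a positive constant times $\varepsilon^4$. Therefore $\varepsilon^4=O(g(\varepsilon+g))$. Separating the cases $\varepsilon\le g$ and $\varepsilon>g$, we conclude that

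$$\varepsilon=O(g^{1/3}),\qquad\Lambda=O(g^{1/3}).$$

For $i\in\mathcal I$, (5) gives $q_i-\tilde q_i=a_i-b_i+O(t_i^{-1})$, and $t_i^{-1}=O(g^{1/2})$. The first block of (13) then shows that $a_i-b_i=O(g^{1/3})$. Squaring the first expansion in (5) and using $2(a_i^2+b_i^2)=w_i^2+(a_i-b_i)^2$, we find

$$f(z)=\sum_{i\in\mathcal I}\left(\frac{w_i^2}{2}-\frac{a_i^3+b_i^3}{t_i}\right)+O(g^{2/3}).$$

In the limit, $c=\sum_{i\in\mathcal I}w_i^2/2$. Hence $\mathcal I\ne\emptyset$ and

$$h+\sum_{i\in\mathcal I}\frac{a_i^3+b_i^3}{t_i}=O(g^{2/3}).$$

By (7) and $t_i\le\|z\|$, this implies $h+1/(1+\|z\|)=O(g^{2/3})$. That contradicts the choice of the subsequence, and proves (12).

We use (12) twice. First, it gives $g_k\ge\kappa h_k^{3/2}$. Then (10), with $\chi(h)=h^{-3/2}/\kappa$, yields $1+\|z^k\|\le Kh_k^{-1/2}$ for some $K$. Inserting this bound in (12) gives $g_k\ge\kappa K^{-3/2}h_k^{3/4}$ for large $k$. Since $h^{-3/4}$ is integrable at $0$, a second use of (10) shows that $\sum_k\|s^k\|<\infty$. ∎

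### Counterexamples

*The constant $\beta$ in Theorem 1 is sharp.* As in [2], take $n=1$, $F=0$, $\Omega=[0,1]$ and $z^k=(1/2,k,k)$. Then $f(z^k)<1/2=\beta^2$. This unbounded sequence satisfies (3) with $\mu=0$, $y=-\Phi(z^k)$ and $\eta=\beta$, and $\|V_ks^k\|$ is bounded.

*Strict decrease alone is not enough in Theorem 2.* For the same problem, (5) gives

$$f\big(1/2,\ k+k^{-1/4},\ k\big)=\tfrac12+k^{-1/2}+O(k^{-1}).$$

So $f$ decreases strictly along an unbounded subsequence of these points.

*Smoothness of $F$ is not enough in Theorem 2.* Take $\Omega=[0,1]^2$ and $F(x)=(0,G(x_2))$, where $G$ is the $C^\infty$ function

$$G\left(\tfrac12+\xi\right)=10^{-1/\xi}\left(1+100\cos^2\frac\pi\xi\right)\ \ (\xi>0),\qquad G\left(\tfrac12+\xi\right)=0\ \ (\xi\le0).$$

Then $f=f_1(x_1,u_1,v_1)+f_2(x_2,u_2,v_2)$. We use the inequality $|\min\{\xi,\zeta\}|\le2|\varphi(\xi,\zeta)|$. It follows from $|\varphi|=2\xi\zeta/(\rho+\xi+\zeta)$ when $\xi,\zeta>0$, and from $\varphi\ge-\min\{\xi,\zeta\}$ otherwise. If $1/4\le x_2\le3/4$ and $f_2<1/64$, it gives

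$$|u_2|\le2\sqrt{f_2},\qquad|v_2|\le2\sqrt{f_2},\qquad G(x_2)\le5\sqrt{f_2}. \tag{14}$$

For $k\ge2$, put $\delta=10^{-2k}$ and consider the slab $1/(2k+1)\le x_2-1/2\le1/(2k)$. We have $G\ge\delta/10$ in the slab and $G>10\delta$ on its boundary. At $x_2=1/2+1/(2k+1/2)$ we have $f_2(x_2,0,0)=\delta^2/10$. By (14), the part of the slab where $f_2\le\delta^2/10$ is compact and misses the boundary. So $f_2$ attains its minimum over the slab at a stationary point $\omega^k$. Again by (14), the points $\omega^k$ are bounded, and

$$\frac{10^{-4k}}{2500}\le f_2(\omega^k)\le\frac{10^{-4k}}{10}.$$

Hence $f_2(\omega^k)-f_2(\omega^{k+1})\ge10^{-4k-4}$.

Define $z^k$ by $(x_1,u_1,v_1)=(1/2,10^{5k},10^{5k})$ and $(x_2,u_2,v_2)=\omega^k$. By (5) and (13), at these points $f_1=1/2+O(10^{-5k})$ and $\|\nabla f\|=O(10^{-10k})$. Therefore

$$f(z^k)-f(z^{k+1})\ge10^{-4k-4}-O(10^{-5k}),\qquad\|\nabla f(z^k)\|\,\|s^k\|=O(10^{-5k}).$$

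A tail of this unbounded sequence satisfies (9).

## 2. APPLICATION TO THE NCP

Call a sequence *admissible* if it satisfies the hypotheses of the Corollary or of Theorem 2(a) or (b), and all its limit points are stationary points of $f$.

The last requirement is the standard conclusion of a global convergence theorem. By [12, Proposition 1.2.1], it holds for Armijo backtracking along gradient-related directions. These are descent directions that are bounded and satisfy $\limsup\langle\nabla f(z^k),d^k\rangle<0$ on each subsequence converging to a nonstationary point. The directions in (i) and (iii) are gradient related, because accepted Newton directions are bounded and satisfy $\langle\nabla f(z^k),d^k\rangle=-2f(z^k)$. So both methods, with Armijo backtracking from the unit step, either stop at a stationary point or generate an admissible sequence, from every $z^0$.

An admissible sequence is bounded. If $F'(x)$ is a $P_0$-matrix for all $x$, its limit points are zeros of $f$ by [1]. The distance from $x^k$ to the solution set of the BVIP then tends to zero.

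Following [2], we approach the NCP through the BVIP on $[0,L]^n$. The level-set argument of [2] needs $f(z^0)<L^2/2$, which ties the starting point to $L$ and to the scale of $F$. That restriction can now be dropped.

**THEOREM 3.** *Suppose that the NCP has a solution $\bar x$ with $\bar x_i<L$ for all $i$. Suppose also that, for all $x,x'\in\mathbb R^n$, the $n$ products*

$$\big(F_i(x)-F_i(x')\big)(x_i-x_i')$$

*all vanish whenever they are all nonpositive. Let $f$ be given by (2) with $\Omega=[0,L]^n$. Then, for every admissible sequence, whatever its starting point, $\{x^k\}$ is bounded and each of its limit points solves the NCP.*

PROOF. Since $\{z^k\}$ is bounded, each limit point $x^*$ of $\{x^k\}$ is the first component of a stationary point of $f$. From here on we follow [2, Theorem 2].

By the hypothesis, for $x\ne x'$ some index with $x_i\ne x_i'$ has a nonnegative product. That is, $F$ is a $P_0$-function. The Jacobians of a differentiable $P_0$-function on $\mathbb R^n$ are $P_0$-matrices [13]. So $x^*$ solves the BVIP, by [1].

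For every $i$, the BVIP and the NCP give, respectively,

$$F_i(x^*)(\bar x_i-x_i^*)\ge0,\qquad F_i(\bar x)(x_i^*-\bar x_i)\ge0. \tag{15}$$

Adding these inequalities shows that $(F_i(x^*)-F_i(\bar x))(x_i^*-\bar x_i)\le0$ for all $i$. These products therefore vanish, and equality holds in (15). If $x_i^*=L$, then $\bar x_i\ne x_i^*$, so $F_i(x^*)=0$. If $x_i^*<L$, the $i$th conditions of the BVIP and of the NCP coincide. Hence $x^*$ solves the NCP. ∎

REMARKS. The condition on the products is the one introduced in [2], and every monotone mapping satisfies it.

The strict inequality $\bar x_i<L$ is needed, both here and in Theorem 2 of [2]. For the monotone mapping $F(x)=(1-x_2,\ x_1-2)$ and $L=2$, the NCP has the solution $(2,1)\in[0,L]^2$. However, $(2,2)$ solves the BVIP and not the NCP.

## CONCLUSIONS

The critical value of [2] is sharp for the level sets of (2), but it does not restrict the starting point of the methods considered here. On a compact box, $f$ eventually increases in each direction $e^i$ along which a level set can be unbounded. The gradient, Levenberg-Marquardt and Newton iterations of the Corollary are therefore bounded for every $C^1$ mapping. General strong descent sequences are bounded when the mapping is monotone or tame, and can be unbounded for a $C^\infty$ mapping. We have not settled whether they are bounded for every $C^1$ $P_0$-function.
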